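# A Maximum Principle with Sharp Costate Bounds for the Multi-Commodity Dynamic Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-commodity Dynamic Traffic Assignment problem on the Cell Transmission Model. Sipione, Como and Nilsson recently gave a tight convex relaxation of this problem and optimality conditions of Pontryagin type, for differentiable data and a finite horizon. We prove a necessary and sufficient maximum principle for nonsmooth data, with no regularity assumption on the constraints, and we determine the size of its multipliers. Unless the initial state is gridlocked, the costate grows at most linearly in the horizon $T$, whereas the standard estimate is exponential. If each of the $n$ internal cells initially has a free fraction $\delta$ of its space, the bound is $O(n^2T/\delta)$ for any number of commodities, and the order $T/\delta$ is optimal. The estimate extends the principle to the infinite horizon for every positive discount rate, and gridlocked states are exactly the exceptions. For the total travel time, the costate is bounded below capacity and of order $T$ above capacity, and it can grow exponentially from a gridlock.

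## I. Introduction

Dynamic Traffic Assignment (DTA) asks how time-varying traffic should be routed and metered to minimize a network-wide cost [1], [2]. Its dual variables are the marginal costs from which externalities and tolls are computed [3].

On the Cell Transmission Model (CTM) [4] the problem is non-convex; see also [5]. Replacing the flow laws by demand and supply inequalities gives a linear program [6], whose solutions can be realized on freeways by speed limits and ramp metering [7]. Como, Lovisari and Savla [8] proved tightness of this relaxation for one commodity on general networks with concave data. They also obtained perturbation bounds from the monotonicity of the single-commodity dynamics.

Sipione, Como and Nilsson carried the relaxation over to several commodities, first with fixed routing [9] and then for the Multi-Commodity DTA (MC-DTA) [10]. The closest result to ours is [10, Theorem 1]. For a finite horizon and differentiable data, it states that optimality for the original problem, optimality for the relaxation, and the conditions of Pontryagin's Maximum Principle (PMP) are equivalent.

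Two difficulties remain. First, the regularity check in [10] omits the nonnegativity of the flows. With it, the mixed constraints are irregular whenever a cell is jammed or lacks one of its commodities, and the general theory then allows measures or charges as multipliers [11], [12]. Second, the theorem does not bound the multipliers. The usual bound comes from Gronwall's inequality, as in continuous linear programming [13], and is exponential in the horizon. It yields an infinite-horizon principle only under a dominating discount [14], and in general normality and transversality can fail there [15]. Turnpike theorems for adjoints, such as those of [16], take boundedness as a hypothesis.

In this paper we resolve both difficulties. Theorem 1 proves the equivalence for nonsmooth data and replaces the exponential bound by a linear one. It also shows that the equivalence holds on the infinite horizon for all admissible costs if and only if the initial state is not gridlocked. Theorem 2 gives the growth rate of the costate for the total travel time in three regimes.

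Tightness of the relaxation is taken from [8], [10]. Finite-horizon multipliers are obtained by exact penalization, a standard method [17]. The main new step is Proposition 3, which estimates the costate forward in time. Testing prices against a stationary plan with slack is an idea from optimal growth theory [18], and our notion of gridlock is the circular wait known from computer systems [19] and ring roads [20].

Section II describes the model. Section III proves the results, Section IV gives two examples, and Section V concludes.

**Notation.** We write $|\cdot|$ for the 1-norm, $|\cdot|_\infty$ for the maximum norm, $a^+=\max\{a,0\}$, and $\mathbf 1$ for the all-one vector. Vector inequalities are entrywise. The constant $C$ may change from line to line.

## II. The Controlled Multi-Commodity CTM

We recall the model of [10], with weaker smoothness assumptions.

### A. Flow Network Model

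The *cells* $i\in\mathcal E$ are the edges of a finite directed multigraph without self-loops. One node represents the external world. The cells leaving it are the on-ramps $\mathcal O$, and those entering it are the off-ramps. The cells in $\mathcal I=\mathcal E\setminus\mathcal O$ are *internal*, and $n=|\mathcal I|$.

Each commodity $k$ in a finite set $\mathcal K$ may use the cells in $\mathcal E_k\subseteq\mathcal E$. A *move* is a triple $(i,j,k)$ with $i\in\mathcal E_k$, where either $j\in\mathcal E_k\cap\mathcal I$ starts at the head of $i$, or $i$ is an off-ramp and $j=0$ denotes the outside. From every $i\in\mathcal E_k$, some sequence of moves of commodity $k$ is assumed to reach the outside.

The state consists of the volumes $x_i^k$, $i\in\mathcal E_k$. We split it as $x=x_{\mathcal I}+x_{\mathcal O}$. The *occupancy* of $j\in\mathcal I$ is $m_j(x)=\sum_kw_j^kx_j^k$, and $m(x)=\max_jm_j(x)$. The weights $w_j^k>0$ are scaled so that $j$ is *jammed* when $m_j(x)=1$. The state space is $\mathcal X=\{x\ge0:m(x)\le1\}$.

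**Assumption 1.**

(i) Each demand function $d_i^k:\mathbb R_+\to\mathbb R_+$ is Lipschitz, concave, nondecreasing and not identically zero, with $d_i^k(0)=0$.

(ii) Each supply function $s_j:[0,1]\to\mathbb R_+$, $j\in\mathcal I$, is Lipschitz, concave and nonincreasing, with $s_j(1)=0<s_j(0)$.

Piecewise linear fundamental diagrams are thus included. We extend these functions affinely to $\mathbb R$, using their one-sided slopes at the endpoints.

Let $L$ be a common Lipschitz constant, and let $w_-$ and $w_+$ be the extreme weights. Put $s_-=\min_js_j(0)$ and $\nu=\min_{i\in\mathcal I,k}w_i^kd_i^k(1/w_i^k)>0$. Define

$$N=\frac n{w_-},\qquad Q=L(n+N),\qquad \tau=2N\Big(\frac{w_+}{\nu}+\frac1{s_-}\Big),\qquad A=Q\tau+2(N+Q)+(1+L)N .$$

For fixed $L,\nu,w_\pm,s_-$ we have $\tau=O(n)$ and $A=O(n^2)$, whatever the number of commodities.

**Definition 1.** A state $x\in\mathcal X$ is *gridlocked* if there is a nonempty set $\mathcal C$ of jammed cells such that every move $(i,j,k)$ with $i\in\mathcal C$ and $x_i^k>0$ has $j\in\mathcal C$.

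A gridlock requires a cycle of jammed cells and at least two commodities.

### B. Controlled FIFO Dynamics

Let $u_{ij}^k$ be the flow on the move $(i,j,k)$. The outflows are $z_i^k=\sum_ju_{ij}^k$, and the inflow of $j\in\mathcal I$ is $q_j=\sum_{i,k}u_{ij}^k$. The exogenous inflow $\lambda(t)\ge0$ is bounded, measurable and supported on the on-ramps. With $(Bu)_i^k=\sum_ju_{ji}^k-z_i^k$, conservation of mass reads

$$\dot x=\lambda+Bu.\tag{1}$$

The controls are measurable. They consist of the speed limits and metering rates $\alpha_i^k\in[0,1]$, and of the turning ratios $R_{ij}^k\ge0$ on the moves, with $\sum_jR_{ij}^k=1$. The FIFO rule is

$$u_{ij}^k=\gamma_iR_{ij}^k\alpha_i^kd_i^k(x_i^k).\tag{2}$$

Here $\gamma_i$ is the largest number in $[0,1]$ such that $\gamma_i\sum_{i',k}R_{i'j}^k\alpha_{i'}^kd_{i'}^k(x_{i'}^k)\le s_j(m_j(x))$ for every $j\in\mathcal I$ with $\sum_kR_{ij}^k>0$.

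### C. The Optimal Control Problem

The horizon is $T\in(0,\infty]$.

**Assumption 2.** The cost $\varphi(t,x,u)$ is measurable in $t$, and $\varphi(t,0,0)=0$. It is convex and $\ell(t)$-Lipschitz in $(x,u)$ on the whole space, where $\ell$ is bounded and $\int_0^T(1+t)\ell(t)\,dt<\infty$.

At each time the attainable pairs $(x,u)$ lie in a ball, and a convex cost can be modified outside a larger ball to be globally Lipschitz. Hence every finite convex $\varphi(x,u)$ vanishing at the origin is covered when $T<\infty$. When $T=\infty$, so is $e^{-\rho t}\varphi(x,u)$ for every such $\varphi$ of polynomial growth and every $\rho>0$. Monotonicity is not required.

We measure the remaining cost by $\Lambda(t)=\int_t^T\ell$ and by its smoothed version

$$\hat\Lambda(t)=\Lambda(t)+\int_0^te^{-\frac{t-\sigma}{3\tau}}\ell(\sigma)\,d\sigma=e^{-\frac t{3\tau}}\Lambda(0)+\frac1{3\tau}\int_0^te^{-\frac{t-\sigma}{3\tau}}\Lambda(\sigma)\,d\sigma .\tag{3}$$

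Both are nonincreasing. For the *total travel time* $\varphi=\mathbf 1\cdot x$ we have $\hat\Lambda(t)\le\min\{T,\,T-t+3\tau\}$.

**Problem 1 (MC-DTA).** Minimize $J=\int_0^T\varphi(t,x,u)\,dt$ over the triples $(\alpha,R,x)$ satisfying (1), (2), $x(t)\in\mathcal X$ and $x(0)=x^0$.

## III. Tight Convexification and Optimality Conditions

### A. The Relaxation and Its Multipliers

Write the demand and supply constraints

$$z_i^k\le d_i^k(x_i^k),\qquad q_j\le s_j(m_j(x))\tag{4}$$

as $Du\le h(x)$, and let $\mathcal Z=\{(x,u):u\ge0,\ Du\le h(x)\}$. This set is closed and convex, contains the origin, and is preserved when on-ramp volumes increase. On $\mathcal Z$ we have $x\in\mathcal X$, $|x_{\mathcal I}|\le Nm(x)$ and $|u|\le Q$. A *trajectory* is a solution $(x,u)$ of (1) with values in $\mathcal Z$.

**Problem 2 (Relaxation).** Minimize $J$ over the trajectories with $x(0)=x^0$.

Let $V(t,x)$ be the infimum of the cost on $[t,T]$ from the state $x$. It is convex in $x$. The next statement is [10, Propositions 2 and 3], and its proof does not involve the horizon.

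**Proposition 1.** Every feasible solution of Problem 1 gives a trajectory. Conversely, every trajectory satisfies (2) with

$$\alpha_i^k=z_i^k/d_i^k(x_i^k),\qquad R_{ij}^k=u_{ij}^k/z_i^k,\tag{5}$$

where fixed admissible values are used when a denominator vanishes.

*Proof.* The definition of $\gamma_i$ gives (4). Under (5) we have $R_{ij}^k\alpha_i^kd_i^k=u_{ij}^k$, so (4) gives $\gamma_i=1$. ∎

**Definition 2.** *Multipliers* of a trajectory $(x^*,u^*)$ are a locally Lipschitz costate $\chi=(\chi_i^k)$ and a locally bounded measurable $\zeta=((\xi_i^k),(\eta_j)_{j\in\mathcal I})\ge0$ with the following properties. For almost every $t$ there are a subgradient $(\varphi_x,\varphi_u)$ of $\varphi$ and supergradients $(d_i^k)'$ and $s_i'$, all taken at $(x^*(t),u^*(t))$, such that

$$-\dot\chi_i^k=(\varphi_x)_i^k-\xi_i^k(d_i^k)'-\eta_iw_i^ks_i',\tag{6}$$

$$\chi_i^k-\chi_j^k-(\varphi_u)_{ij}^k\le\xi_i^k+\eta_j,\quad\text{with equality if }u_{ij}^{*k}>0,\tag{7}$$

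$$\zeta\cdot(Du^*-h(x^*))=0.\tag{8}$$

Here $\chi_0^k=\eta_0=0$, and the last term of (6) is absent on on-ramps. Moreover,

$$\chi(T)=0\ \text{ if }T<\infty,\qquad \lim_{t\to\infty}t\chi(t)=0\ \text{ if }T=\infty.\tag{9}$$

Our costate is a marginal cost, so its sign is opposite to that in [10]. Unlike [10], we allow strict inequality in (7) on unused moves, and we allow entries of $\chi$ to vanish. Section IV-A shows that both changes are necessary.

**Lemma 1.** For a trajectory $(x^*,u^*)$ and $\zeta\ge0$, conditions (6)–(8) hold at time $t$ if and only if

$$\varphi(t,x,u)-\varphi(t,x^*,u^*)+\dot\chi\cdot(x-x^*)+\chi\cdot B(u-u^*)+\zeta\cdot(Du-h(x))\ge0\tag{10}$$

for all $x$ and all $u\ge0$. A trajectory that has multipliers is optimal, and these are then multipliers of every optimal solution.

*Proof.* The left side of (10) is convex in $(x,u)$. Conditions (6) and (7) are the first-order conditions for it to be minimal at $(x^*,u^*)$. Its value there is nonpositive, and is zero exactly when (8) holds. This proves the equivalence.

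For $(x,u)\in\mathcal Z$, (10) gives

$$\dot\chi\cdot(x^*-x)+\chi\cdot B(u^*-u)\le\varphi(t,x,u)-\varphi(t,x^*,u^*).\tag{11}$$

With $x=x^*$ this is the maximum condition of the PMP. If $(x,u)$ is a trajectory for an inflow $\tilde\lambda$, it becomes

$$\tfrac d{dt}\big[\chi\cdot(x^*-x)\big]\le\varphi(t,x,u)-\varphi(t,x^*,u^*)+\chi\cdot(\lambda-\tilde\lambda).\tag{12}$$

States grow at most linearly, so $\chi\cdot(x^*-x)\to0$ as $t\to T$ by (9). Integrating (12) with $\tilde\lambda=\lambda$ shows that $(x^*,u^*)$ is optimal on every $[t,T]$, and that

$$V(t,x)\ge V(t,x^*(t))+\chi(t)\cdot(x-x^*(t)),\qquad x\in\mathcal X.\tag{13}$$

If $(x,u)$ is another optimal solution, then (11) is an equality almost everywhere. Hence (10) is unchanged when $(x^*,u^*)$ is replaced by that solution. ∎

### B. Multipliers on a Finite Horizon

We call multipliers *reduced* if

$$|\zeta|_\infty\le2|\chi|_\infty+\ell,\qquad \chi\ge-(1+L)\Lambda\mathbf 1,\tag{14}$$

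and if, in addition, $\chi\ge0$ when $\varphi$ is the total travel time. For such multipliers, (6) gives $|\dot\chi|_\infty\le M(|\chi|_\infty+\ell)$ with $M=1+2L(1+w_+)$. By Gronwall's inequality,

$$|\chi(t)|_\infty\le e^{M(t'-t)}\Big(|\chi(t')|_\infty+M\int_t^{t'}\ell\Big),\qquad t\le t'.\tag{15}$$

We use two classical facts.

- If a real function is convex in one variable on a convex set, and concave and upper semicontinuous in the other on a compact convex set, then $\inf\max=\max\inf$ [21].
- Let $F(t,y)$ be measurable in $t$, convex and uniformly Lipschitz in $y$, with $F(\cdot,0)$ integrable. Then the subgradients of $y\mapsto\int_0^TF(t,y(t))\,dt$ on $L^1$ are the measurable selections of $\partial F(t,y(t))$ [22].

**Proposition 2.** If $T<\infty$, then for every $x^0\in\mathcal X$ Problem 2 has an optimal solution with reduced multipliers.

*Proof.* The feasible flows form a bounded, closed, convex subset of $L^2$ containing $0$, on which $J$ is convex and continuous. So an optimal solution $(x^*,u^*)$ exists.

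*Step 1: an exact penalty.* For $0\le u\in L^1$, let $x_u$ solve (1) from $x^0$, and put $\beta(t)=|(Du-h(x_u))^+|$. Define truncated flows by

$$P(y,u)_{ij}^k=u_{ij}^k\min\Big\{1,\ \frac{d_i^k(y_i^k)^+}{z_i^k},\ \frac{s_j(m_j(y))^+}{q_j}\Big\}.$$

The last ratio is omitted if $j=0$, and the entry is $0$ if $u_{ij}^k=0$. Summing over the moves gives

$$DP(y,u)\le h(y)^+,\qquad |u-P(y,u)|\le|(Du-h(y))^+|,\qquad |P(y,u)-P(y',u)|\le|h(y)-h(y')|.$$

Thus $\dot y=\lambda+BP(y,u)$, $y(0)=x^0$, has a unique solution. It stays in $\mathcal X$, because a negative volume has no outflow and an overfull cell has no inflow. Hence $(y,P(y,u))$ is feasible.

The quantities $|u-P(y,u)|$ and $\frac d{dt}|x_u-y|$ are both at most $2\beta+C|x_u-y|$. Gronwall's inequality therefore gives a constant $C_T$, independent of $u$, such that

$$J(x^*,u^*)\le J(y,P(y,u))\le J(x_u,u)+C_T\int_0^T\beta .$$

*Step 2: existence of multipliers.* Put $F=\varphi+\zeta\cdot(Du-h(x))$. By Step 1,

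$$J(x^*,u^*)=\min_{u\ge0}\ \max_{0\le\zeta\le C_T\mathbf 1}\int_0^TF(t,x_u,u)\,dt .$$

The range of $\zeta$ is weak\* compact in $L^\infty$. By the minimax theorem, some $\zeta$ satisfies $\int F(t,x_u,u)\,dt\ge J(x^*,u^*)$ for all $u\ge0$. Taking $u=u^*$ gives (8) and shows that $u^*$ minimizes this integral.

Hence there is a measurable selection $(F_x,F_u)\in\partial F(t,x^*,u^*)$ such that, with $\chi(t)=\int_t^TF_x$,

$$\int_0^T(F_u+B^\top\chi)\cdot(u-u^*)\,dt\ge0\qquad\text{for all }u\ge0 .$$

The same inequality then holds pointwise for almost every $t$. Combined with the subgradient inequality for $F$, it gives (10).

*Step 3: the multipliers are reduced if $h(x^0)>0$.* Along a trajectory, $\dot x_i^k\ge-Lx_i^k$ and $\frac d{dt}(1-m_j)\ge-Lw_+(1-m_j)$. So $h(x^*(t))>0$ for all $t$. By (8), a positive entry of $\zeta$ belongs to a constraint that contains a move with positive flow. Equality in (7) on that move gives the first part of (14).

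Let $\mu=\min\{0,\min_{i,k}\chi_i^k\}$. For almost every $t$, either $\mu=\dot\mu=0$, or $\mu=\chi_i^k<0$ and $\dot\mu=\dot\chi_i^k$ for some $(i,k)$. In the second case $\chi_i^k\le\chi_j^k$ on all moves $(i,j,k)$, so the preceding argument gives $\xi_i^k\le|\varphi_u|_\infty$. By (6),

$$\dot\mu\le-(\varphi_x)_i^k+L|\varphi_u|_\infty\le(1+L)\ell .$$

For the total travel time, the middle expression equals $-1$. Since $\mu(T)=0$, the lower bounds on $\chi$ follow.

*Step 4: passage to the limit.* Choose $x_a^0\to x^0$ with $h(x_a^0)>0$, and optimal solutions $(x_a,u_a)$ with reduced multipliers $(\chi_a,\zeta_a)$. By (14) and (15), these functions and $\dot x_a,\dot\chi_a$ are uniformly bounded. Along a subsequence, $x_a$ and $\chi_a$ converge uniformly, while $u_a$, $\zeta_a$ and $\dot\chi_a$ converge weak\*. The limit trajectory is feasible, and the bounds defining reduced multipliers persist.

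Fix $(x,u)$ with $u\ge0$ and a measurable set $\Theta\subseteq[0,T]$. By (10),

$$\int_\Theta\big[\varphi(t,x,u)+\dot\chi_a\cdot(x-x_a)+\chi_a\cdot B(u-u_a)+\zeta_a\cdot(Du-h(x))\big]dt\ge\int_\Theta\varphi(t,x_a,u_a)\,dt .$$

The left side converges, and the right side is weakly lower semicontinuous. So the limit satisfies (10) almost everywhere for each rational $(x,u)$, and by continuity for all $(x,u)$. It is optimal by Lemma 1. ∎

### C. Draining the Network

Let $\mathcal X_0\subseteq\mathcal X$ and $\mathcal Z_0\subseteq\mathcal Z$ be the subsets where $x_{\mathcal O}=0$. A trajectory is *closed* if the on-ramps have no outflow. A solution of $\dot x=Bu$ in $\mathcal Z_0$ is the internal part of a closed trajectory, for any inflow and any initial on-ramp volumes.

**Lemma 2.** Let $p\in\mathcal X_0$, $0<c\le1/\tau$ and $\theta=(1+c\tau)m(p)$.

(i) There is $(y,v)\in\theta\mathcal Z_0$ with $y\ge p$, $|y-p|\le|p|$ and $Bv=-cy$.

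(ii) There is a solution of $\dot x=Bu$, $x(0)=p$, with $(x(t),u(t))\in e^{-ct}\theta\mathcal Z_0$ for all $t\ge0$.

*Proof.* By concavity, $d_i^k(x_i^k)\ge\nu x_i^k$ and $s_i(m_i(x))\ge s_-(1-m_i(x))$ for $x\in\mathcal X$ and $i\in\mathcal I$. So a nonnegative pair $(y,v)$ with $y_{\mathcal O}=0$ lies in $\theta\mathcal Z_0$ whenever

$$z(v)\le\nu y,\qquad m_j(y)+q_j(v)/s_-\le\theta\quad(j\in\mathcal I).\tag{16}$$

(i) For each internal $(i,k)$, fix a route of commodity $k$ from $i$ to the outside that repeats no cell. Let $\Gamma y$ be the flow that sends each $y_i^k$ along its route, and let $Gy=z(\Gamma y)$. These maps are linear and nonnegative, and $B\Gamma y=-y$. The total inflow and the total outflow of each cell are at most $|y|$. In particular, $|Gy|\le n|y|$.

Since $cn/\nu\le1/2$, the equation $y=p+(c/\nu)Gy$ has a solution $y\ge p$ with $|y|\le2|p|\le2Nm(p)$. Put $v=c\Gamma y$. Then $Bv=-cy$ and $z(v)=cGy\le\nu y$. Finally,

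$$m_j(y)+q_j(v)/s_-\le m(p)+c|y|(w_+/\nu+1/s_-)\le\theta .$$

(ii) Use the feedback $u_{ij}^k=x_i^kv_{ij}^k/y_i^k$, with $u_{ij}^k=0$ if $y_i^k=0$. The resulting linear system preserves order and has the solution $e^{-ct}y$. Hence $0\le x(t)\le e^{-ct}y$ and $0\le u(t)\le e^{-ct}v$. Also $z(u)\le\nu x$, so (16) holds with $e^{-ct}\theta$ in place of $\theta$. ∎

**Lemma 3.**

(i) If $x^0$ is not gridlocked, some closed trajectory from $x^0$ has $m(x(1))<1$.

(ii) Let $0<\delta\le1/2$ and $t_\delta=8\tau\ln(1/\delta)$. If $m(x^0)\le1-\delta$, some closed trajectory from $x^0$ has $m(x(t))\le e^{-(t-t_\delta)/\tau}$ for all $t\ge t_\delta$.

(iii) If $x^0$ is gridlocked with set $\mathcal C$, the volumes in $\mathcal C$ are constant along every trajectory from $x^0$.

*Proof.* (i) If there are jammed cells, one of them contains a commodity that can move to the outside or to an unjammed cell. Apply a small flow on that move alone for time $1/n$. This unjams the cell, jams no other, and leaves the remaining jammed cells unchanged. The new state is therefore not gridlocked, and at most $n$ repetitions suffice.

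(ii) Apply Lemma 2(ii) with $c=\delta/\tau$, so that $\theta\le1$. After time $3\tau$ we have $m\le e^{-3\delta}\le1-3\delta/2$. Repeat with $3\delta/2$ in place of $\delta$ until $m\le1/2$. This takes time at most $3\tau\ln(1/\delta)/\ln(3/2)\le t_\delta$. Then apply Lemma 2(ii) with $c=1/\tau$.

(iii) Let $E(t)$ be the sum of $1-m_j(x(t))$ over $j\in\mathcal C$, plus the sum of those $x_j^k(t)$, $j\in\mathcal C$, that vanish initially. Each flow into a cell of $\mathcal C$ is at most $LE$. Each flow out of such a cell either enters $\mathcal C$ or belongs to an initially absent commodity, so it is also at most $LE$. Hence $\dot E\le CE$ and $E(0)=0$. Thus $E$ and all these flows vanish. ∎

### D. Removing the Exponential Factor

Even an optimal trajectory may come arbitrarily close to a gridlock. The next bound holds at all times regardless.

**Proposition 3.** Let $T<\infty$, and let $(\chi,\zeta)$ be reduced multipliers of an optimal solution from $x^0$. If $\delta=1-m(x^0)>0$, then

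$$|\chi(t)|_\infty\le w_+A\Big(21\hat\Lambda(t)+\frac{32}\delta e^{-\frac t{3\tau}}\Lambda(0)\Big)\le\frac{53\,w_+A}{\delta}\,\hat\Lambda(t).\tag{17}$$

For every $x^0$ that is not gridlocked, $|\chi(t)|_\infty\le C\hat\Lambda(t)$, where $C$ depends only on the network and on $x^0$.

*Proof.* Let $\Phi=\chi\cdot x^*_{\mathcal I}$ be the value of the traffic inside the network.

*Step 1: a forward estimate.* On on-ramps, (6) gives $-\dot\chi_i^k\le\ell$, so $\chi_i^k\le\Lambda$. Therefore

$$\dot\Phi=\dot\chi\cdot x^*_{\mathcal I}+\chi\cdot Bu^*+\sum_{i\in\mathcal O,\,k}\chi_i^kz_i^{*k}\le\dot\chi\cdot x^*_{\mathcal I}+\chi\cdot Bu^*+Q\Lambda .$$

For $(y,v)\in\mathcal Z_0$, apply (11) to the pair $(y+x^*_{\mathcal O},v)$. The right side of (11) is then at most $2(N+Q)\ell$. With $g=Q\Lambda+2(N+Q)\ell$ and $r=g-\dot\Phi$, we obtain

$$\dot\chi\cdot y+\chi\cdot Bv\ge-r\qquad\text{for all }(y,v)\in\mathcal Z_0.\tag{18}$$

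The choice $(y,v)=0$ shows that $r\ge0$. Define

$$\Psi(t)=\int_t^Te^{-(\sigma-t)/\tau}r(\sigma)\,d\sigma\ge0 .$$

We compare $\Phi$ and $\Psi$ in both directions. For $p\in\mathcal X_0$, Lemma 2(i) with $c=1/\tau$ gives $(y,v)\in2\mathcal Z_0$, and (18) gives $\dot\chi\cdot y-\chi\cdot y/\tau\ge-2r$. Since $\chi(T)=0$, it follows that $\chi\cdot y\le2\Psi$. Now $y\ge p$ and $|y-p|\le N$, so (14) yields

$$\chi\cdot p\le2\Psi+A\Lambda\qquad\text{for all }p\in\mathcal X_0.\tag{19}$$

In particular, $\Phi\le2\Psi+A\Lambda$. In the other direction, integration by parts and $\Phi\ge-(1+L)N\Lambda$ give

$$\Psi(t)=\Phi(t)+\int_t^Te^{-(\sigma-t)/\tau}\big(g-\Phi/\tau\big)\,d\sigma\le\Phi(t)+A\Lambda(t).$$

So $W=2\Phi-\Psi$ satisfies $\Psi-2A\Lambda\le W\le3\Psi+2A\Lambda$. As $\dot\Psi=\Psi/\tau-r$,

$$\dot W=2g-r-\frac\Psi\tau\le-\frac W{3\tau}+2g+\frac{2A\Lambda}{3\tau}.$$

Integrate this inequality forward from $t_0$. By (3), the last two terms contribute at most $(6Q\tau+4(N+Q)+2A)\hat\Lambda(t)\le8A\hat\Lambda(t)$. Also $W(t_0)\le2\Phi(t_0)$.

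For internal $i$, (19) with $p$ equal to $1/w_i^k$ times a unit vector gives $\chi_i^k\le w_+(2\Psi+A\Lambda)\le w_+(2W+5A\Lambda)$. Hence, for $t\ge t_0$,

$$|\chi(t)|_\infty\le w_+\Big(21A\hat\Lambda(t)+4e^{-\frac{t-t_0}{3\tau}}\Phi(t_0)^+\Big).\tag{20}$$

The on-ramp entries and the negative entries also obey this bound, because $w_+A\ge1+L$.

*Step 2: the initial value when $\delta>0$.* The function

$$\Omega(\theta)=\sup_{p\in\mathcal X_0}V(0,x^0+\theta p)-V(0,x^0),\qquad0\le\theta\le\delta,$$

is finite and convex, and $\Omega(0)=0$.

Start from $x^0+\frac\delta2p$. Close the on-ramps, keep the volumes $x^0_{\mathcal I}$ at rest, and drain $\frac\delta2p$ by Lemma 2(ii) with $c=1/\tau$. This is feasible because $(1-\delta)\mathcal Z_0+\delta\mathcal Z_0=\mathcal Z_0$. Since $e^{-2}<1/4$, the internal state at time $2\tau$ is $x^0_{\mathcal I}+\frac\delta4p'$ for some $p'\in\mathcal X_0$.

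Let $(x',u')$ be optimal on $[0,T]$ from $x^0+\frac\delta4p'$. For $t\ge2\tau$, continue with the delayed flow $u(t)=u'(t-2\tau)$. Then $x_{\mathcal I}(t)=x'_{\mathcal I}(t-2\tau)$ and $x_{\mathcal O}(t)\ge x'_{\mathcal O}(t-2\tau)$, so $(x,u)$ is a trajectory. At every time in $[0,T]$,

$$|x_{\mathcal O}-x'_{\mathcal O}|\le2\tau Q,\qquad|x_{\mathcal I}-x'_{\mathcal I}|\le2N,\qquad|u-u'|\le2Q .$$

The two costs therefore differ by at most $2A\Lambda(0)$, and

$$\Omega(\delta/2)\le\Omega(\delta/4)+2A\Lambda(0)\le\tfrac12\Omega(\delta/2)+2A\Lambda(0).$$

Taking $p=x^0_{\mathcal I}$ and using (13), we get $\frac\delta2\Phi(0)\le\Omega(\delta/2)\le4A\Lambda(0)$. Now (20) with $t_0=0$ and (3) give (17).

*Step 3: any $x^0$ that is not gridlocked.* If $T\le1$, use (15). Otherwise, let $(x,u)$ be the trajectory of Lemma 3(i). Put $\delta'=(1-m(x(1)))/2$ and $p=x(1)+\delta'x^*_{\mathcal I}(1)$, so that $m(p)\le1-\delta'$. The number $\delta'>0$ depends only on the network and on $x^0$.

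Apply Proposition 2, (13) and (17) to the problem on $[1,T]$ started at $p$. They give a subgradient $\chi'$ of $V(1,\cdot)$ at $p$ with $|\chi'|_\infty\le C\Lambda(0)$. On $[0,1]$ we have $|x-x^*|\le4Q$. Monotonicity of subgradients then gives

$$\chi(1)\cdot(p-x^*(1))\le\chi'\cdot(p-x^*(1))\le C\Lambda(0),$$

while (12) gives $\chi(1)\cdot(x^*(1)-x(1))\le6Q\Lambda(0)$. Adding the two inequalities yields $\delta'\Phi(1)\le C\Lambda(0)$. The claim follows for $t\ge1$ from (20) with $t_0=1$ and (3), and then for $t\le1$ from (15). ∎

### E. Main Results

**Theorem 1.** Let Assumptions 1 and 2 hold, with $x^0\in\mathcal X$ and $T\in(0,\infty]$.

**(A)** Suppose that $T<\infty$ or that $x^0$ is not gridlocked. Then Problems 1 and 2 have optimal solutions. For a feasible solution $(x^*,u^*)$ of Problem 2, with $(\alpha^*,R^*)$ given by (5), the following are equivalent:

&nbsp;&nbsp;(i) $(\alpha^*,R^*,x^*)$ is optimal for Problem 1;

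&nbsp;&nbsp;(ii) $(x^*,u^*)$ is optimal for Problem 2;

&nbsp;&nbsp;(iii) $(x^*,u^*)$ has multipliers satisfying (6)–(9).

**(B)** If $x^0$ is not gridlocked, the multipliers can be chosen so that

$$|\chi(t)|_\infty\le C\hat\Lambda(t),\qquad|\zeta(t)|_\infty\le2C\hat\Lambda(t)+\ell(t),$$

with $C$ independent of $T$, $\lambda$ and $\varphi$. If $\delta=1-m(x^0)>0$, they also satisfy (17).

**(C)** If $x^0$ is gridlocked and $T=\infty$, there is a discounted linear cost for which every feasible solution is optimal and none has multipliers.

*Proof.* Proposition 1 gives (i)⇔(ii), and Lemma 1 gives (iii)⇒(ii). By Lemma 1, parts (A) and (B) follow once we find a single feasible solution with suitable multipliers. For $T<\infty$, Propositions 2 and 3 provide it.

Let $T=\infty$, with $x^0$ not gridlocked. Take optimal solutions with reduced multipliers on the horizons $1,2,\dots$. Truncating the horizon only decreases $\Lambda$ and $\hat\Lambda$, so all these multipliers obey the bounds in (B). Apply the limit argument in Step 4 of Proposition 2 on each bounded interval, and pass to a diagonal subsequence. This gives a trajectory on $[0,\infty)$ satisfying (10) and the same bounds. By (3),

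$$t\hat\Lambda(t)\le te^{-t/(6\tau)}\Lambda(0)+t\Lambda(t/2)\le te^{-t/(6\tau)}\Lambda(0)+2\int_{t/2}^\infty\sigma\ell(\sigma)\,d\sigma\longrightarrow0 .$$

So (9) holds as well.

For (C), take $j\in\mathcal C$ and $\varphi=e^{-\rho t}m_j(x)$ with $0<\rho<1/(8\tau)$. By Lemma 3(iii), every feasible solution costs $1/\rho$. From $x^0-\delta x^0_{\mathcal I}$, Lemma 3(ii) achieves $m_j\le1/2$ after time $t_\delta+\tau$. If multipliers existed, (13) would give

$$\delta\,\chi(0)\cdot x^0_{\mathcal I}\ge V(0,x^0)-V(0,x^0-\delta x^0_{\mathcal I})\ge\frac{e^{-\rho\tau}}{2\rho}\,\delta^{8\tau\rho}.$$

This fails as $\delta\to0$. ∎

By (13) and (17), the optimal cost is Lipschitz in the initial state on $\{m\le1-\delta\}$, with constant $53w_+A\Lambda(0)/\delta$. For the total travel time this constant is $O(n^2T/\delta)$.

We now determine the growth in $T$ for that cost. A constant inflow $\bar\lambda$ is *sustainable* if $\bar\lambda+B\bar u=0$ for some $(\bar x,\bar u)\in\mathcal Z$.

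**Theorem 2.** Let $\varphi=\mathbf 1\cdot x$, and let $\Pi(T)$ be the infimum of $\max_t|\chi(t)|_\infty$ over all multipliers for the horizon $T<\infty$. Fix $\varepsilon\in(0,1)$. As $T\to\infty$:

(i) if $x^0$ is not gridlocked and $\lambda(t)\le(1-\varepsilon)\bar\lambda$ with $\bar\lambda$ sustainable, then $\Pi(T)=O(1)$;

(ii) if $x^0$ is not gridlocked, $\lambda$ is constant and $(1-\varepsilon)\lambda$ is not sustainable, then $\Pi(T)=\Theta(T)$;

(iii) if $x^0$ is gridlocked and $\lambda=0$, then $\Pi(T)=e^{\Theta(T)}$.

*Proof.* (i) Take reduced multipliers, so that $\chi\ge0$. There are $c>0$ and $(y,v)\in\frac\varepsilon2\mathcal Z$ with $y>0$ and $Bv=-2c\mathbf 1$. Indeed, take a state where $h>0$, send the same small flow from every $(i,k)$ to the outside, and scale by $\varepsilon/2$. For $a=1,2$ define

$$\hat x_a(t)=(1-\varepsilon)\bar x+ay+(\beta-ct)^+\mathbf 1_{\mathcal O},\qquad\hat u_a=(1-\varepsilon)\bar u+av .$$

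These pairs lie in $\mathcal Z$, and $\lambda+B\hat u_a-\frac d{dt}\hat x_a\le-c\mathbf 1$.

By Lemma 3(i) and (ii), some closed trajectory $x$ from $x^0$ has $x_{\mathcal I}(t_1)\le y$ at a time $t_1$ independent of $T$. Choose $\beta=ct_1+|x^0|+t_1|\bar\lambda|$, so that $x(t_1)\le\hat x_1(t_1)$. By (15), it suffices to treat $T>t_1$ and to bound $\chi$ on $[t_1,T]$.

Let $C_1$ bound $|\hat x_1|$ and $|\hat x_2|$, and put $W_a=\chi\cdot(x^*-\hat x_a)$. By (11),

$$\dot W_a\le C_1-|x^*|-c|\chi|,\qquad|W_a|\le|\chi|\,(|x^*|+C_1).$$

Hence $\dot W_a<0$ almost everywhere on the set where $|W_a|>C_2:=2C_1^2/c$. Since $W_2(T)=0$, we get $W_2\ge-C_2$ throughout. Likewise $W_1\le\max\{C_2,W_1(t_1)\}$ on $[t_1,T]$, and (12) gives

$$W_1(t_1)\le\chi(t_1)\cdot(x^*(t_1)-x(t_1))\le\int_0^{t_1}|x|\,dt .$$

So $\chi\cdot y=W_1-W_2$ is bounded independently of $T$. As $\chi\ge0$ and $y>0$, so is $\chi$.

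(ii) The upper bound is Theorem 1(B). We claim that $c=\inf_{\mathcal Z}|\lambda+Bu|$ is positive. Otherwise, compactness of the flows and internal volumes gives $u\ge0$ and $x_{\mathcal I}$ that satisfy $\lambda+Bu=0$ and the internal constraints, with $z_i^k\le\sup d_i^k$ on the on-ramps. Then $(1-\varepsilon)u$ is feasible for large on-ramp volumes. So $(1-\varepsilon)\lambda$ is sustainable, a contradiction.

Time averages of a trajectory lie in $\mathcal Z$. Thus $|x^*(t)-x^0|\ge ct$ and $V(0,x^0)\ge cT^2/2-|x^0|T$. Integrating (12) with $x\equiv x^0$, $u=0$ and $\tilde\lambda=0$ shows that every costate satisfies

$$\int_0^T\chi\cdot\lambda\,dt\ge cT^2/2-2|x^0|T .$$

(iii) The upper bound is (15). For the lower bound, Lemma 3(iii) gives $V(0,x^0)\ge T/w_+$.

On the polytope $\{x\in\mathcal X:m(x)\le1/2,\ x_{\mathcal O}=x^0_{\mathcal O}\}$ the optimal cost is bounded uniformly in the horizon. At the vertices this follows from part (i) and (13), since the empty state costs nothing. Convexity extends it to the whole polytope.

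By Lemma 3(ii), the polytope can be reached from $x^0-\delta x^0_{\mathcal I}$ at time $t_\delta+\tau$, and the total volume never exceeds $|x^0|$. Hence (13) gives

$$\delta\,|x^0|\,|\chi(0)|_\infty\ge T/w_+-8\tau|x^0|\ln(1/\delta)-C .$$

The choice $\ln(1/\delta)=T/(16\tau w_+|x^0|)$ completes the proof. ∎

## IV. Examples

In both examples the weights equal $1$, the demands are $d(x)=x$, and the supplies are $s(m)=1-m$.

### A. The Form of the Optimality Conditions

Let one commodity use an on-ramp $1$ followed by an off-ramp $2$. Take $T<\infty$, $\lambda=0$, $x^0=(1,1/2)$ and $\varphi=x_2$. The optimal flows are $u_{12}=0$ and $u_{20}=x_2$.

Both constraints in (4) that contain $u_{12}$ are slack, so $\xi_1=\eta_2=0$. Conditions (6), (7) and (9) then force $\chi_1\equiv0$ and $\chi_2=\xi_2=1-e^{t-T}$. Thus one entry of the costate vanishes, and (7) is strict on the move from $1$ to $2$ for $t<T$. Neither nonvanishing of every entry nor stationarity with equality, both listed in [10, Theorem 1(iii)], is a necessary condition.

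### B. Optimality of the Order $T/\delta$

Consider a ring of three cells, indexed modulo $3$. Commodity $k$ uses its own on-ramp, the cells $k$ and $k+1$, and its own off-ramp. Each on-ramp receives inflow $2$, and the cost is the total travel time. In the state $p^\delta$, each on-ramp holds volume $1$, cell $k$ holds $1-\delta$ of commodity $k$, and all other volumes vanish. The state $p^0$ is gridlocked.

On-ramp outflows are at most $1$. So the on-ramp demand constraints are redundant from any state whose on-ramp volumes are at least $1$. For such states,

$$V(t,x)=U(t,x_{\mathcal I})+(T-t)|x_{\mathcal O}|$$

for some function $U$. Since reduced costates are nonnegative, (13) gives $U(t,\cdot)\ge U(t,0)$. By (13) and (17), $U(t,y)\le U(t,0)+CT$ whenever $m(y)\le1/4$.

Fix $t=\ln(1/\delta)<T$. Along a trajectory from $p^\delta$, let $E=\sum_k(1-x_k^k)$. The total flow into the ring cells is at most $E$. Hence $\dot E\le E$ and $E(\sigma)\le3\delta e^\sigma$, and the on-ramps release at most $3$ units by time $t$. Therefore

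$$V(0,p^\delta)\ge U(t,0)+6t(T-t).$$

From $p^1$, release each on-ramp at rate $1/8$ until time $t$, with $\alpha=1$ on internal cells. All internal volumes stay below $1/8$, so this is feasible and $m\le1/4$. Therefore

$$V(0,p^1)\le3t+3t^2+U(t,0)+CT+(3+6t-3t/8)(T-t).$$

It follows that

$$\liminf_{T\to\infty}\frac{V(0,p^\delta)-V(0,p^1)}T\ge\frac38\ln\frac1\delta-C,\tag{21}$$

with $C$ independent of $\delta$.

By (13), the convex function $\delta\mapsto V(0,p^\delta)$ has a subgradient of modulus at most $3|\chi(0)|_\infty$, for any costate from $p^\delta$. Suppose costates could be chosen with $|\chi(0)|_\infty\le T\cdot o(1/\delta)$ as $\delta\to0$, uniformly in $T$. Integrating over $[\delta,1]$, and using (17) away from $0$, would make the left side of (21) $o(\ln(1/\delta))$. This is a contradiction, so the order $T/\delta$ in (17) cannot be improved.

## V. Conclusions

The MC-DTA problem admits a necessary and sufficient maximum principle for nonsmooth data and irregular constraints. Its multipliers grow at most linearly in the horizon, and the principle extends to the infinite horizon, with gridlocked initial states as the only exception. We do not know whether the factor $n^2$ is optimal, and Theorem 2 does not classify inflows exactly at capacity. As in [10], realizing the optimal flows requires commodity-dependent speed limits and routing.

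## References

[1] D. K. Merchant and G. L. Nemhauser, "A model and an algorithm for the dynamic traffic assignment problems," *Transp. Sci.*, vol. 12, 1978.

[2] S. Peeta and A. Ziliaskopoulos, "Foundations of dynamic traffic assignment: The past, the present and the future," *Netw. Spat. Econ.*, vol. 1, 2001.

[3] M. Carey and D. Watling, "Dynamic traffic assignment approximating the kinematic wave model: System optimum, marginal costs, externalities and tolls," *Transp. Res. B*, vol. 46, 2012.

[4] C. F. Daganzo, "The cell transmission model, part II: Network traffic," *Transp. Res. B*, vol. 29, 1995.

[5] M. Carey, "Nonconvexity of the dynamic traffic assignment problem," *Transp. Res. B*, vol. 26, 1992.

[6] A. K. Ziliaskopoulos, "A linear programming model for the single destination system optimum dynamic traffic assignment problem," *Transp. Sci.*, vol. 34, 2000.

[7] A. Muralidharan and R. Horowitz, "Optimal control of freeway networks based on the link node cell transmission model," *Proc. American Control Conf.*, 2012.

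[8] G. Como, E. Lovisari, and K. Savla, "Convexity and robustness of dynamic traffic assignment and freeway network control," *Transp. Res. B*, vol. 91, 2016.

[9] D. Sipione, G. Como, and G. Nilsson, "On convexity of optimal multi-commodity freeway network control," arXiv:2512.19827, 2025.

[10] D. Sipione, G. Como, and G. Nilsson, "A convex formulation of the multi-commodity dynamic traffic assignment," arXiv:2603.17981, 2026.

[11] A. V. Dmitruk and N. P. Osmolovskii, "Local minimum principle for an optimal control problem with a nonregular mixed constraint," arXiv:2202.01707, 2022.

[12] J. A. Becerril and K. L. Cortez, "Nondegeneracy conditions for control problems with nonregular mixed constraints," arXiv:2608.13834, 2026.

[13] R. C. Grinold, "Continuous programming part one: Linear objectives," *J. Math. Anal. Appl.*, vol. 28, 1969.

[14] S. M. Aseev and A. V. Kryazhimskii, "The Pontryagin maximum principle and optimal economic growth problems," *Proc. Steklov Inst. Math.*, vol. 257, 2007.

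[15] H. Halkin, "Necessary conditions for optimal control problems with infinite horizons," *Econometrica*, vol. 42, 1974.

[16] T. Faulwasser, L. Grüne, J.-P. Humaloja, and M. Schaller, "The interval turnpike property for adjoints," arXiv:2005.12120, 2020.

[17] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[18] D. Gale, "On optimal development in a multi-sector economy," *Rev. Econ. Stud.*, vol. 34, 1967.

[19] E. G. Coffman, M. Elphick, and A. Shoshani, "System deadlocks," *ACM Comput. Surv.*, vol. 3, 1971.

[20] C. F. Daganzo, "The nature of freeway gridlock and how to prevent it," *Proc. 13th Int. Symp. Transportation and Traffic Theory*, 1996.

[21] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[22] R. T. Rockafellar, "Integrals which are convex functionals," *Pacific J. Math.*, vol. 24, 1968.
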